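# The Godambe–Joshi bound for unlinked auxiliary information and the optimality of additive model-assisted estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a finite population total when the auxiliary variables are held in separate registers with no common identifier, so that only their population margins are known. No structure is assumed for the regression function. For a fixed number of registers with conditional densities bounded away from zero, we determine, outside a critical window, the asymptotically smallest anticipated variance among all design-unbiased estimators. It is the residual variance of a block-additive model whose blocks are chosen by an explicit likelihood criterion, and an additive difference estimator attains it. For two Gaussian registers with canonical correlations bounded away from one, the optimal variance drops from the additive residual variance to the Godambe–Joshi bound when their mutual information crosses the logarithm of the population size. For densities bounded above and below, the additive bound holds under general designs, uniformly in the number of registers. When only the means of continuous auxiliary variables are known, a linear fit is optimal.

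## 1. Introduction

Population information often comes in pieces. A tax office holds incomes, a civil register holds ages, and a health authority holds diagnoses. If these sources share no identifier, a survey can use the population distribution of each variable, but it sees their joint values only for the sampled units.

With complete, linked auxiliary information the limit of precision is well understood. Godambe and Joshi [17] bounded the anticipated variance of every design-unbiased estimator from below. The bound is attained asymptotically by local polynomial estimators [5] and by cross-fitted machine learning estimators [1], and it agrees with the semiparametric bound under complex designs [8].

Wang and Wang [23] proved that their spline-backfitted estimator attains it when the regression function is additive. They adopted additivity to avoid the curse of dimensionality, and they left two problems open. One is the treatment of interactions. The other is the case of limited auxiliary information, such as population means (see also [6]).

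These problems are connected, because the population total of an additive fit can be computed from unlinked registers. Suppose that the regression function has interactions and that the registers are unlinked. Can any estimator improve on the best additive fit, and what replaces the Godambe–Joshi bound?

Known margins have long been used through raking [12] and calibration [14]. Bickel, Ritov and Wellner [4] showed that additive projection gives the efficiency bound for an i.i.d. bivariate sample with known marginal laws. Registers differ from marginal laws: they list the values of the actual units, and one can try to match them. This is the broken sample problem [2, 11, 20]. Thresholds for recovering the matching are known for Gaussian registers [10, 24]. For several such registers, Wang and Hu [24] relate the thresholds to the info-clustering of [7].

The closest earlier result is due to Harchaoui, Liu and Pal [18]. For two registers and a fixed law with a square-integrable density ratio and a spectral gap, their chaos expansion shows that the conditional expectation of a total given the registers is additive to first order. Their mutual information is bounded, whereas matching becomes possible only near $\log N$, where $N$ is the population size. Matching thresholds do not settle the intervening range, since registers can reveal an interaction total far below those thresholds (Example 3).

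Our main result, Theorem 2, gives the optimal variance for any fixed number of registers. The law may vary with $N$ and its density may be arbitrarily large. The theorem identifies which interactions can be exploited, and for which units. Theorem 3 replaces its positivity assumption by a spectral gap when there are two registers. Theorem 4 covers general designs and arbitrarily many registers, and Theorem 5 covers means and other summaries. All the lower bounds apply to nonlinear estimators, including those that know the superpopulation law. They combine a covariance inequality with moves that preserve margins, familiar from contingency tables [15], and with Hoeffding's decomposition [19].

Section 2 introduces the model and the estimator. Section 3 states its properties, Section 4 treats other summaries, and Section 5 gives examples. Section 6 discusses what remains open. The longer proofs are in the Appendix.

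## 2. Superpopulation Model and Proposed Estimator

Let $U=\{1,\dots,N\}$ and $[d]=\{1,\dots,d\}$. The values $z_i=(x_i,y_i)$, $i\in U$, are independent copies of $Z=(X,Y)$, where $EY^2<\infty$ and $X=(X_1,\dots,X_d)$. Each $X_\alpha$ takes values in a standard Borel space, so it may be categorical or a vector. The law of $Z$ may depend on $N$. Write
$$m(X)=E(Y\mid X),\qquad \sigma^2(X)=\operatorname{Var}(Y\mid X),\qquad t_y=\sum_{i\in U}y_i .$$

The $\alpha$th *register* is the unordered list $\{x_{i\alpha}:i\in U\}$, with multiplicities. A sample $s$ is drawn with inclusion indicators $I_i$ and known probabilities $\pi_i=\pi(x_i)$. An *estimator* is any measurable function of $s$, $(z_i)_{i\in s}$ and the $d$ registers.

We write $E_p$ for expectation over the design and $E$ for expectation over both design and model. Our object is
$$V_N=\inf\{E(\hat t-t_y)^2:\ E_p\hat t=t_y\text{ almost surely}\}.$$
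Put $w=1/\pi-1$ and
$$V_N^{\rm GJ}=N\,E[w\sigma^2],\qquad V_N^{\rm add}=V_N^{\rm GJ}+N\inf_{a\text{ additive}}E[w(m-a)^2].$$
Here and below, functions of $x$ inside an expectation are evaluated at $X$. Additive functions are sums $\sum_\alpha a_\alpha(x_\alpha)$ with square-integrable terms. The first quantity is the Godambe–Joshi bound.

Assume that $X$ has a density $f$ with respect to a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$. For $B\subseteq[d]$, let $[\varphi]_B$ be the $\mu$-integral of $\varphi$ over the coordinates outside $B$. Thus $f_B=[f]_B$ is the density of $X_B$, and $f_\emptyset=1$. Give each partition $\mathcal Q$ of $[d]$ the score
$$S(\mathcal Q,x)=\prod_{B\in\mathcal Q}Nf_B(x_B).\tag{1}$$
This is roughly the intensity with which $x$ occurs as a combination of register entries from $|\mathcal Q|$ different units, one for each block.

Let $\mathcal P(x)$ maximize (1), with ties broken in a fixed order. For $\omega\ge1$ define
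$$F_\omega=\{x:S(\mathcal P(x),x)\ge\omega S(\mathcal Q,x)\text{ for all }\mathcal Q\ne\mathcal P(x)\},\qquad \eta_N(\omega)=\Pr(X\notin F_\omega).$$
Let $\mathcal A$ be the space of *block-additive* functions
$$a(x)=\sum_{B\in\mathcal P(x)}a_B(x_B)\tag{2}$$
with bounded measurable components $a_B$. Set
$$V_N^{\rm blk}(\omega)=V_N^{\rm GJ}+N\inf_{a\in\mathcal A}E[w(m-a)^21_{F_\omega}],\qquad V_N^{\rm blk}=V_N^{\rm blk}(1).$$
Then $V_N^{\rm GJ}\le V_N^{\rm blk}\le V_N^{\rm add}$.

The registers need not determine the total of (2). We therefore turn $a$ into an additive function in two stages. Fix $\omega>1$. Let $G_B(\omega)$ be the set of $x_B$ such that
$$Nf_B(x_B)\ge\omega\prod_{A\in\mathcal Q}Nf_A(x_A)\tag{3}$$
for every partition $\mathcal Q$ of $B$ into two or more blocks. For $|B|=1$ there is no condition. This is a likelihood ratio rule in the spirit of Fellegi and Sunter [16].

At the first stage, take a value $v$ in register $\alpha$. Consider all sets $B\ni\alpha$ and all tuples $x_B\in G_B(\omega)$ that have $x_\alpha=v$ and take one entry from each register in $B$. Choose one with $|B|$ largest, breaking ties by a fixed measurable rule. At the second stage, put $\tilde a_\alpha(v)=a_B(x_B)/|B|$ and $\tilde a(x)=\sum_\alpha\tilde a_\alpha(x_\alpha)$. The proposed estimator is
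$$\hat t_a=\sum_{\alpha=1}^d\sum_{i\in U}\tilde a_\alpha(x_{i\alpha})+\sum_{i\in s}\frac{y_i-\tilde a(x_i)}{\pi_i}.\tag{4}$$

**Remark 1.** Like the estimator of [23], (4) is a difference estimator with an additive fit. Its components, however, may depend on the other registers.

## 3. Properties of the Estimator

### 3.1. Unbiasedness and Linkage

Linkage errors cause no design bias, and they are rare unless the scores (1) are nearly tied.

**Theorem 1.** *The estimator (4) is design-unbiased for every population. For every density $f$ and every $\omega>1$,*
$$\Pr\{\tilde a(x_i)\ne a(x_i)\}\le\eta_N(\omega)+C_d/\omega,$$
*where $C_d$ depends only on $d$.*

**Proof.** The function $\tilde a$ does not depend on the sample, which gives unbiasedness. Suppose that

1. $x_i\in F_\omega$;
2. no tuple in any $G_B(\omega)$ combines an entry of unit $i$ with an entry of another unit;
3. every $A$ with $x_{iA}\in G_A(\omega)$ lies within one block of $\mathcal P(x_i)$.

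By condition 1, $x_{iB}\in G_B(\omega)$ for every $B\in\mathcal P(x_i)$. By conditions 2 and 3, this tuple is the one chosen for each $\alpha\in B$. Hence $\tilde a(x_i)=a(x_i)$.

Consider the tuples in $G_B(\omega)$ whose entries come from distinct units according to a partition $\mathcal Q$ of $B$ with $|\mathcal Q|\ge2$. By (3), their expected number is at most
$$\int_{G_B(\omega)}\prod_{A\in\mathcal Q}Nf_A\,d\mu\le N/\omega .$$
Each involves at most $d$ units. By exchangeability, condition 2 fails with probability $O(1/\omega)$.

Now let $x\in F_\omega$ and $x_A\in G_A(\omega)$, where $A$ meets exactly the blocks $B_1,\dots,B_j$ of $\mathcal P(x)$ and $j\ge2$. Put $D=\bigcup_lB_l$. Then $Nf_D\le\omega^{-1}\prod_lNf_{B_l}$ and $Nf_A\ge\omega\prod_lNf_{A\cap B_l}$. Thus, outside a set of probability zero,
$$f_D\le\omega^{-2}f_A\prod_{l=1}^j\frac{f_{B_l}}{f_{A\cap B_l}} .$$
The right side has integral at most $\omega^{-2}$, so this event has probability at most $\omega^{-2}$. Summing over the finitely many choices of sets completes the proof. $\square$

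### 3.2. Assumptions

The constants $\kappa,\lambda\in(0,1)$ below do not depend on $N$.

**(A1)** $f(x)\ge\kappa f_{[d]\setminus\{\alpha\}}(x)$ for all $x$ and $\alpha$.

**(A2)** The design is Poisson sampling or simple random sampling without replacement (SRS). For some $\bar\pi=\bar\pi_N>0$, we have $\lambda\bar\pi\le\pi(x)\le\bar\pi\le1-\lambda$.

**(A3)** The variables $Y^2$ are uniformly integrable as $N$ varies.

**(A4)** $\eta_N(\omega)\to0$ for every fixed $\omega$.

**Remark 2.** Assumption (A1) bounds the conditional density of each variable, given the others, from below only. It is weaker than the density assumption of [23]. It holds whenever each entry is independently replaced, with probability $\kappa$, by a draw from $\mu_\alpha$, as in the hit-miss model of record linkage [9]. Assumption (A2) allows the sampling fraction to vanish. It gives $\lambda\le\bar\pi w\le1/\lambda$, so the natural scale of the variances is $N/\bar\pi$. Assumption (A4) excludes only near ties. For $d=2$ it says that $|\log\{f/(f_1f_2)\}-\log N|\to\infty$ in probability. It holds for every fixed density.

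Under (A2), the usual variance formulas for a difference estimator give
$$E(\hat t_a-t_y)^2\le\frac N{N-1}\Big(V_N^{\rm GJ}+N\,E\big[w(x_i)\{m(x_i)-\tilde a(x_i)\}^2\big]\Big).\tag{5}$$

### 3.3. Asymptotic optimality

**Theorem 2.** *Let $d$ be fixed and assume (A1) and (A2).*

*(i) There is $C=C(d,\kappa,\lambda)$ such that, for $N\ge d/\lambda$ and $1\le\omega\le N$,*
$$V_N\ge\frac{V_N^{\rm blk}(\omega)}{1+C/\omega}.$$

*(ii) If (A3) and (A4) also hold, then*
$$V_N=V_N^{\rm blk}+o(N/\bar\pi),$$
*and a sequence of estimators of the form (4) attains this value.*

To first order, then, an interaction can be exploited for a unit exactly when its variables lie in one block of that unit's partition $\mathcal P(x)$. If all blocks are singletons, no use of the registers improves on the best fixed additive fit, however far $m$ is from additive.

For two registers, (A1) can be replaced by a bound on the maximal correlation, the supremum of $\operatorname{Corr}\{a_1(X_1),a_2(X_2)\}$ over $a_1$ and $a_2$.

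**Theorem 3.** *Let $d=2$ and let $\mu_1,\mu_2$ be the marginal laws. Assume (A2) with $\pi$ constant in $x$, and $\sup_NE|Y|^{2+\delta}<\infty$ for some $\delta>0$.*

*(i) Suppose that, for fixed $\rho,\epsilon\in(0,1)$, the maximal correlation is at most $\rho$ and $\Pr\{f(X)>N^{1-\epsilon}\}\le N^{-\epsilon}$. Then $V_N=V_N^{\rm add}+o(N/\bar\pi)$.*

*(ii) If $f(X)/N\to\infty$ in probability, then $V_N=V_N^{\rm GJ}+o(N/\bar\pi)$.*

With densities bounded on both sides, as in [23], we can allow general designs, biased estimators and any number of registers.

**Theorem 4.** *Let the $z_i$ be independent, with $Ey_i^2<\infty$, and let each $x_i$ have a density between $\kappa$ and $1/\kappa$ with respect to $\mu$. Let the sample be independent of the $z_i$, with*
$$\lambda\le\pi_i\le1-\lambda,\qquad N\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|\le\Lambda,$$
*where $\pi_{ij}=E_pI_iI_j$. Put $w_i=1/\pi_i-1$ and*
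$$W=\min_{a\text{ additive}}\sum_{i\in U}w_i\operatorname{Var}\{y_i-a(x_i)\}.$$
*Then $V_N\le W$, and every estimator, with design bias $b=E_p\hat t-t_y$, satisfies*
$$\{E(\hat t-t_y)^2\}^{1/2}\ge(1-CN^{-1/2})W^{1/2}-C(Eb^2)^{1/2}.$$
*The constant $C$ depends on $\kappa,\lambda,\Lambda$ but not on $d$.*

The units need not be identically distributed here. The theorem therefore applies conditionally on the variables of a labelled frame, such as strata or size measures, which may determine the design.

**Remark 3.** Under (A2), the additive bound can be attained without knowing the model, by subsampling as in [22]. Split $s$ at random into $s_1$ and $s_2$, using fair coins under Poisson sampling and equal halves under SRS of even size. Fit an additive function $\hat a_1$ on $s_1$ and form
$$\sum_{i\in s_1}y_i+\sum_{i\in U\setminus s_1}\hat a_1(x_i)+\sum_{i\in s_2}(2/\pi_i-1)\{y_i-\hat a_1(x_i)\}.$$
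This uses only the registers and the sample, and it is design-unbiased given $s_1$. Average it with the version that exchanges the halves.

Let $a^*$ be the $w$-weighted projection of $m$ on the closure of the additive functions. The error of the average is $\sum_U(I_i/\pi_i-1)\{y_i-a^*(x_i)\}$ plus two remainders. Conditioning on $s_k$ shows that the $k$th has second moment $O(N/\bar\pi)E\|\hat a_k-a^*\|^2$, where the norm is that of $L^2(f\,d\mu)$. Any fit that is mean-square consistent for $a^*$ therefore suffices.

## 4. Other Summary Information

A *summary* is a sequence of symmetric measurable maps $T_k(x_1,\dots,x_k)$ such that $T_{k+1}$ is a measurable function of $T_k$ and $x_{k+1}$. Registers, totals, overlapping cross-tabulations and extremes are examples. In this section estimators see $T_N$ in place of the registers, $V_N$ is defined accordingly, and $X$ need not have a density.

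Let $\mathcal H$ consist of the square-integrable functions $a$ such that, for every $k$, $\sum_{i\le k}a(x_i)$ is almost surely a function of $T_k$. This is a closed linear space.

**Theorem 5.** *Assume (A2), and let the law of $Z$, the summary and the function $w/Ew$ be independent of $N$. Then*
$$V_N=N\min_{a\in\mathcal H}E[w(Y-a)^2]+o(N/\bar\pi).$$
*If $T_k=\sum_{i\le k}\phi(x_i)$, where $\phi(X)\in\mathbb R^D$ has a Lebesgue density and finite second moments, then $\mathcal H$ consists of the affine functions of $\phi$.*

A summary is thus worth, to first order, only the totals that it determines exactly. In particular, when only means of continuous variables are known, the best linear fit is optimal among all design-unbiased estimators. Its optimality within the class of regression estimators is classical [21].

## 5. Examples

In these examples $\pi$ is constant in $x$.

**Example 1 (Gaussian registers).** Let $X_1,X_2$ be jointly Gaussian vectors with canonical correlations $\rho_j\le\rho<1$, and let $E|Y|^{2+\delta}$ be bounded. The maximal correlation is $\max_j\rho_j$, and the mutual information is $\mathcal I=-\frac12\sum_j\log(1-\rho_j^2)$. The variable $\log f(X)-\mathcal I$ has the law of $\frac12\sum_j\rho_j(g_j^2-g_j'^2)$, with independent standard normal $g_j,g_j'$. For $|t|\le1$ its moment generating function is
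$$\prod_j(1-t^2\rho_j^2)^{-1/2}\le e^{t^2\mathcal I}.$$
Chernoff's inequality and Theorem 3 give, for every fixed $\gamma\in(0,1)$,
$$V_N=o(N/\bar\pi)+\begin{cases}V_N^{\rm add},&\mathcal I\le(1-\gamma)\log N,\\ V_N^{\rm GJ},&\mathcal I\ge(1+\gamma)\log N.\end{cases}$$

**Example 2 (three pairwise independent registers).** Let $\mu$ be uniform on $\mathbb Z_K^3$, and put
$$f(x)=\kappa+(1-\kappa)K\,1\{x_1+x_2+x_3=0\},\qquad Y=1\{X_1+X_2+X_3=0\}.$$
Assumption (A1) holds. The possible scores are $N^3$, $N^2$ and $Nf(x)$. If $K/N^2\to0$, Theorem 2 gives $V_N=Nw\operatorname{Var}(Y)+o(N/\bar\pi)$, so the registers are useless. If $K/N^2\to\infty$, it gives $V_N=o(N/\bar\pi)$.

**Example 3 (a condition on the dependence is needed).** Let $X_1$ be uniform on $\mathbb Z_K$, let $Y=\pm1$ be an independent fair sign, and let $X_2=X_1+Y$. Take Poisson sampling with fixed $\pi$, and $N^{1/2}\ll K\ll N$. All blocks are singletons, (A2)–(A4) hold, and $V_N^{\rm blk}=Nw$.

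Let $e^{\mathrm i\theta}$ be the $K$th root of unity with smallest positive argument, and put $\chi_i=e^{\mathrm i\theta(x_{i2}-x_{i1})}$. The registers determine $\prod_U\chi_i$, so we can compute
$$G=\prod_{i\in U}\chi_i^{-1}\prod_{i\in s}\Big(1+\frac{\chi_i-1}{\pi}\Big)=\prod_{i\in U}\Big\{1+\Big(\frac{I_i}\pi-1\Big)(1-\chi_i^{-1})\Big\}.$$
Since $E_pG=1$ for every population, $\sum_sy_i/\pi-\operatorname{Im}G/\sin\theta$ is design-unbiased. As $\operatorname{Im}(1-\chi_i^{-1})=y_i\sin\theta$, the linear terms of $G$ cancel the Horvitz–Thompson error. The other terms are orthogonal. With $v=w|1-e^{\mathrm i\theta}|^2$, we obtain
$$V_N\le\frac{(1+v)^N-1-Nv}{\sin^2\theta}=O(N^2/K^2)=o(N).$$
Hence (A1) cannot be dropped from Theorem 2, nor the correlation bound from Theorem 3(i).

## 6. Discussion

With unlinked registers, an additive fit needs no additive regression function to justify it. Under the assumptions above it is optimal until the dependence is strong enough to link records. Beyond that point, the additive difference estimator (4) is still optimal.

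Three questions remain. We have not determined $V_N$ in the critical window where (A4) fails. For three or more registers, we do not have a spectral condition to replace (A1). Finally, when some blocks are not singletons, our attaining estimator uses $f$ and $m$, just as the estimator that attains the classical bound exactly uses $m$. Learning them from the sample in that regime would require further modelling assumptions.

## Appendix

Unless another measure is indicated, $\|\cdot\|$ is the $L^2$ norm under the model and design. Constants $C$ may change from line to line.

### A.1. A Variance Inequality

Let $Z^1,\dots,Z^r$ be independent copies of $Z$. Call a square-integrable $h(Z^1,\dots,Z^r)$ a *null kernel* if its conditional mean, given the registers of these $r$ units, is zero. Symmetrizing $h$ or adding unused arguments preserves this property. Define
$$u(z)=\sum_{l=1}^rE(h\mid Z^l=z),\qquad \zeta_j=\max_{|J|=j}\|E(h\mid Z^l,\ l\in J)\|^2 .$$

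**Lemma A.1.** *Under (A2), every null kernel with $r\le\lambda N$ satisfies*
$$\{N\,E(Yu)\}^2\le V_N\Big\{N\,E(u^2/w)+\bar\pi N^2\sum_{j=2}^r\Big(\frac{r^2}{\lambda N}\Big)^j\zeta_j\Big\}.\tag{A.1}$$

**Proof.** Symmetrizing $h$ leaves $u$ unchanged and does not increase $\zeta_j$, so take $h$ symmetric. For $A\subseteq U$ with $|A|=r$, put
$$\xi_A=\frac{1\{A\cap s=\emptyset\}}{E_p1\{A\cap s=\emptyset\}},\qquad R=N\binom Nr^{-1}\sum_A\xi_Ah(z_A),\qquad \bar R=E_pR .$$

Let $\hat t$ be design-unbiased and square-integrable. Given $A\cap s=\emptyset$, the law of $s$ does not involve $z_A$. Hence $E_p(\hat t\xi_A)$ depends on $z_A$ only through the registers of the units in $A$. Conditioning on those registers and on the other units gives $E(\hat tR)=0$.

Also $E(t_yR)=E(t_y\bar R)=N\,E(Yu)$, and design-unbiasedness gives $E\{(\hat t-t_y)\bar R\}=0$. Therefore
$$N\,E(Yu)=-E\{(\hat t-t_y)(R-\bar R)\}.$$
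By the Cauchy–Schwarz inequality, it remains to bound $\|R-\bar R\|^2$ by the last factor in (A.1).

Hoeffding's formula [19] states that a $U$-statistic of order $r$ on $M$ i.i.d. observations has variance $\sum_{j=1}^r\binom rj^2\binom Mj^{-1}\delta_j$. Here $\delta_j$ is the second moment of the $j$th canonical component. For a centered kernel, $\delta_j$ is at most the second moment of its conditional mean given $j$ arguments, with equality for $j=1$.

Under SRS of size $n$, put $M=N-n\ge\lambda N$. Then $R/N$ and $\bar R/N$ are $U$-statistics on $M$ and $N$ observations, and
$$\|R-\bar R\|^2=\|R\|^2-\|\bar R\|^2=N^2\sum_j\binom rj^2\binom Mj^{-1}\Big\{1-\binom Mj\Big/\binom Nj\Big\}\delta_j .$$
The first term is $N\,E(u^2/w)$. The expression in braces is the probability that a given $j$-set meets $s$, so it is at most $j\bar\pi$.

Under Poisson sampling, $(R-\bar R)/N$ is a $U$-statistic in the i.i.d. pairs $(z_i,I_i)$. Its kernel is $h(\prod_l\xi_l-1)$, with $\xi_l=(1-I_l)/(1-\pi_l)$. Its conditional mean given $j$ arguments is $E(h\mid Z^1,\dots,Z^j)(\prod_{l\le j}\xi_l-1)$. The last factor has design second moment $1/w$ if $j=1$, and at most $j\bar\pi\lambda^{-j}$ in general.

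In both cases (A.1) follows from $j\binom rj\le r^j$ and $\binom rj/\binom Mj\le(r/M)^j$ for $M\ge r$. $\square$

### A.2. The Lower Bound in Theorem 2

Integrating (A1) repeatedly gives
$$f\ge\kappa^df_B\ \text{ for all }B\subseteq[d],\qquad f_{\{\alpha\}}\ge\kappa .\tag{A.2}$$

**Proof of Theorem 2(i).** Let $a^*$ be the projection of $m$ on the closure of $\mathcal A$ in $L^2(w1_{F_\omega}f\,d\mu)$, and put $g=w(m-a^*)1_{F_\omega}$. Orthogonality to $\mathcal A$ gives
$$[g\,1\{B\in\mathcal P(\cdot)\}f]_B=0\ \text{ for all }B,\qquad E[g\,(|\mathcal P(X)|-1)]=0.\tag{A.3}$$
For the second identity, take $a_B=1-|B|/d$ in (2).

Fix a partition $\mathcal Q=\{B_1,\dots,B_r\}$ and put $g_{\mathcal Q}=g\,1\{\mathcal P(\cdot)=\mathcal Q\}$. Define
$$h_{\mathcal Q}(x^1,\dots,x^r)=\frac{(g_{\mathcal Q}f)(x^1)-(g_{\mathcal Q}f)(x^1_{B_1},\dots,x^r_{B_r})}{f(x^1)\cdots f(x^r)}=h'_{\mathcal Q}-h''_{\mathcal Q}.$$
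Exchange the $B_l$-coordinates of $x^1$ and $x^l$ for $l=2,\dots,r$. This map preserves $\mu^{\otimes r}$ and the registers, and it turns the first numerator term into the second. So $h_{\mathcal Q}$ is orthogonal to every bounded function of the registers. The bounds below show that it is square-integrable.

Direct integration gives
$$f(x)\sum_{l=1}^rE(h_{\mathcal Q}\mid X^l=x)=(g_{\mathcal Q}f)(x)+(r-1)Eg_{\mathcal Q}-\sum_{B\in\mathcal Q}[g_{\mathcal Q}f]_B(x_B).$$
By (A.3), the sum of the right side over $\mathcal Q$ is $gf$. Thus the null kernel
$$h=w(X^1)\{Y^1-m(X^1)\}+\sum_{\mathcal Q}h_{\mathcal Q},$$
regarded as having $d$ arguments, has $u=w(Y-m)+g$. Consequently
$$N\,E(Yu)=N\,E(u^2/w)=V_N^{\rm blk}(\omega).\tag{A.4}$$

We now bound $\zeta_j$. By (A.2), $\|h'_{\mathcal Q}\|^2\le\kappa^{-d^2}\|g\|^2$. For $J\subseteq\{1,\dots,r\}$ put $D=\bigcup_{l\in J}B_l$. Then
$$E(h''_{\mathcal Q}\mid X^l,\ l\in J)=\frac{[g_{\mathcal Q}f]_D\big((X^l_{B_l})_{l\in J}\big)}{\prod_{l\in J}f(X^l)}.$$
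Using (A.2) and the Cauchy–Schwarz bound $[g_{\mathcal Q}f]_D^2\le[g_{\mathcal Q}^2f]_Df_D$, we find that its second moment is at most
$$\kappa^{-d^2}E\Big[g_{\mathcal Q}^2\,\frac{f_D}{\prod_{l\in J}f_{B_l}}\Big].$$

The ratio equals one if $|J|\le1$. If $|J|\ge2$ and $g_{\mathcal Q}(x)\ne0$, merging the blocks indexed by $J$ lowers the score by a factor of at least $\omega$. The ratio is then at most $N^{|J|-1}/\omega$. Since $\omega\le N$, it follows that
$$\zeta_j\le C\|u\|^2N^{j-1}/\omega,\qquad 2\le j\le d .$$
Finally, $\bar\pi N\|u\|^2\le V_N^{\rm blk}(\omega)/\lambda$ by (A.4). The last factor in (A.1) is therefore at most $(1+C/\omega)V_N^{\rm blk}(\omega)$, which proves (i). $\square$

### A.3. The Upper Bound in Theorem 2

To apply Theorem 1 we need a nearly optimal fit whose components are bounded uniformly in $N$. We first control them in $L^2$.

**Lemma A.2.** *Under (A1) there are constants $C_0,C$, depending only on $d$ and $\kappa$, with the following property. If $\omega>1$ and $\omega'=C_0\omega\le N$, every $a\in\mathcal A$ has a representation (2) satisfying*
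$$\sum_BE[a_B^2\,1_{G_B(\omega')}]\le C\,E[a^21_{F_\omega}].$$

**Proof.** Put $L=d\,2^{d+1}$ and $C_0=(L/\kappa)^d$. Let $\mathcal Q_B$ be the partition consisting of $B$ and singletons. Fix $x_B\in G_B(\omega')$, ignoring the null set where a marginal density is infinite, and draw the other coordinates from $\mu$. We claim that
$$x\in F_\omega\ \text{ and }\ \mathcal P(x)=\mathcal Q_B\quad\text{with probability at least }1-\tfrac1{2d}.\tag{A.5}$$

The mean of $f_A$ over the drawn coordinates is $f_{A\cap B}$. By Markov's inequality, with the stated probability $f_A\le Lf_{A\cap B}$ for all $A$. Consider a partition $\mathcal Q\ne\mathcal Q_B$ with $k$ blocks disjoint from $B$, so that $k\le d-|B|$. Either $\mathcal Q$ splits $B$, and (3) applies with $\omega'$, or $k\le d-|B|-1$. In both cases
$$S(\mathcal Q,x)\le L^dN^{d-|B|+1}f_B/\omega' .$$
By (A.2), $S(\mathcal Q_B,x)\ge\kappa^dN^{d-|B|+1}f_B$. This proves (A.5).

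Adding $\sum_{\alpha\in B}c_\alpha$ to every $a_B$, where $\sum_\alpha c_\alpha=0$, leaves $a$ unchanged. We may therefore give the singleton components $a_\alpha$ equal $\mu$-means. Then
$$\int\Big(\sum_\alpha a_\alpha\Big)^2d\mu\ge H:=\sum_\alpha\int a_\alpha^2\,d\mu .$$
Let $F^0$ be the part of $F_\omega$ on which all blocks are singletons. Applying (A.5) with $B=\{\alpha\}$ gives
$$\int_{(F^0)^c}\Big(\sum_\alpha a_\alpha\Big)^2d\mu\le d\sum_\alpha\int_{(F^0)^c}a_\alpha^2\,d\mu\le H/2 .$$
Hence $H\le2\int_{F^0}a^2d\mu\le2\kappa^{-d}E[a^21_{F_\omega}]$.

For any $B$, on the event in (A.5),
$$a_B^2\le2a^21_{F_\omega}+2\Big(\sum_{\alpha\notin B}a_\alpha\Big)^2.$$
That event has probability at least $1/2$ for each $x_B\in G_B(\omega')$. Integrating against $f_B\,d\mu$ and using (A.2) gives
$$E[a_B^21_{G_B(\omega')}]\le4\kappa^{-d}E[a^21_{F_\omega}]+4dH.\qquad\square$$

**Proof of Theorem 2(ii).** By (A4), we can choose $\omega'=\omega'_N\to\infty$ with $\omega'\le N$ and $\eta_N(\omega')\to0$. Put $\omega=\omega'/C_0$. The norm $\|\varphi\|_w^2=E[\bar\pi w\varphi^2]$ is uniformly equivalent to $\|\cdot\|$. Let
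$$D_N=\inf_{a\in\mathcal A}\|(m-a)1_{F_\omega}\|_w=O(1).$$

Fix $\varepsilon\in(0,1)$. By (A3) there is $M$ such that $m^\circ=m1\{|m|\le M\}$ satisfies $\|m-m^\circ\|_w\le\varepsilon$ for all $N$. Choose $a\in\mathcal A$ with $\|(m-a)1_{F_\omega}\|_w\le D_N+\varepsilon$. Take the representation of Lemma A.2 and set each $a_B$ to zero outside $G_B(\omega')$. This does not change $a$ on $F_{\omega'}\subseteq F_\omega$, and it gives $|a|^2:=\sum_BEa_B^2\le C$.

On the Hilbert space of component vectors with norm $|\cdot|$, consider
$$\Phi(b)=E[w_1(m^\circ-b)^21_{F_{\omega'}}],\qquad w_1=\lambda\bar\pi w\le1,$$
where $b(x)$ is formed as in (2). This function is convex and its gradient is $2d$-Lipschitz. Gradient descent from $b^0=0$ with step $1/(2d)$ reads
$$b_B^{k+1}=b_B^k+d^{-1}E\big[w_1(m^\circ-b^k)1_{F_{\omega'}}1\{B\in\mathcal P(X)\}\mid X_B\big].$$
By induction, $\sup|b_B^k|\le(2^k-1)M$. The values $\Phi(b^k)$ decrease, and the standard descent inequality gives
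$$\Phi(b^{k+1})-\Phi(a)\le d\,(|b^k-a|^2-|b^{k+1}-a|^2).$$
Summing yields $\Phi(b^k)\le\Phi(a)+dC/k$.

Choose $k$, independently of $N$, so that $dC/k\le\lambda\varepsilon^2$. The functions $m^\circ$ and $b^k$ are uniformly bounded and $\eta_N(\omega')\to0$. Hence
$$\|m-b^k\|_w\le D_N+4\varepsilon+o(1).$$
Theorem 1, applied with threshold $\omega'$, shows that replacing $b^k$ by $\tilde b^k$ changes the left side by $o(1)$. By (5), the anticipated variance of $\hat t_{b^k}$ is at most
$$V_N^{\rm GJ}+(N/\bar\pi)\{(D_N+4\varepsilon)^2+o(1)\}.$$
The same bound holds for $V_N^{\rm blk}$, since $b^k\in\mathcal A$.

In the other direction, $V_N^{\rm blk}\ge V_N^{\rm blk}(\omega)=V_N^{\rm GJ}+(N/\bar\pi)D_N^2$, and part (i) gives $V_N\ge V_N^{\rm blk}(\omega)-o(N/\bar\pi)$. Letting $\varepsilon$ tend to zero slowly completes the proof. $\square$

### A.4. Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** For (ii), Lemma A.1 with $r=1$ and $h=w(Y-m)$ gives $V_N\ge V_N^{\rm GJ}$. The upper bound follows from Theorem 1 and (5), with $a_{\{1,2\}}$ a truncation of $m$ and the other components zero.

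For (i), let $a^*$ be the additive projection of $m$ and put $g=m-a^*$. The difference estimator based on $a^*$ gives $V_N\le V_N^{\rm add}$. For the lower bound we construct a null kernel from a long cycle.

*A bounded residual.* Let $\Pi_\alpha=E(\cdot\mid X_\alpha)$. By the theorem on alternating projections [13, Chapter 9], $\{(I-\Pi_1)(I-\Pi_2)\}^k$ is within $\rho^{2k-1}$, in operator norm, of the projection on the orthogonal complement of the additive functions. Apply this operator to $m1\{|m|\le N^{\epsilon/8}\}$ with $k=\lfloor(\epsilon/8)\log_4N\rfloor$. By the moment assumption, the result $g^\circ$ satisfies, for some $c>0$,
$$|g^\circ|\le M:=N^{\epsilon/4},\qquad\|g^\circ-g\|=O(N^{-c}).$$

*Truncated paths.* Put $K=N^{1-\epsilon}$ and $q=f1\{f\le K\}$. Consider a path of $k$ edges whose vertices alternate between the two spaces. Let $q^{(k)}$ be the product of $q$ over the edges, integrated over the interior vertices. Then
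$$q^{(k)}\le K,\qquad q^{(k)}\le1+K\rho^{k-2}\quad(k\ge2).$$
The first bound holds because $q\le K$ and its marginals are at most one. For the second, bound the interior factors by $f$. Each then acts as a conditional expectation operator, which contracts centered functions by $\rho$. The two end factors have mean at most one and squared norm at most $K$.

Put $j_0=\lceil4/\epsilon\rceil$. Choose $r$ of order $\log N$, so large that $q^{(k)}\le1+1/N$ whenever $k\ge r/j_0$.

*The kernel.* Write $x^l=(v_l,v_l')$, with indices modulo $r$, and set
$$\Gamma=\prod_{l=1}^rq(v_l,v_l')\,q(v_{l+1},v_l'),\qquad h=\frac{\{g^\circ(v_1,v_1')-g^\circ(v_2,v_1')\}\,\Gamma}{\prod_lf(x^l)} .$$
The reflection $v_l\mapsto v_{3-l}$, $v_l'\mapsto v'_{2-l}$ preserves $\Gamma$, $\mu^{\otimes r}$ and the registers, and it exchanges the two terms in braces. So $h$ is a bounded null kernel. If $Q$ is the integral operator with kernel $q$, then
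$$\int\Gamma\,d\mu^{\otimes r}=\operatorname{tr}(QQ^*)^r\ge\Big(\int q\,d\mu\Big)^{2r}\ge1-2rN^{-\epsilon}.$$

*First-order terms.* Fix $l$, and mark the edges $(v_1,v_1')$, $(v_2,v_1')$ and $(v_l,v_l')$ of the cycle. The unmarked edges contain an arc of length at least $r-1$. Integrate out its interior. The resulting density on the remaining path is at most $1+1/N$ times the density $\prod f$ of the stationary Markov chain on that path. By the last display, the two densities differ by $O(rN^{-\epsilon})$ in $L^1$.

Replacing one density by the other changes $E(h\mid X^l)$ by a function that is bounded by $2M$ and has $L^1$ norm $O(MrN^{-\epsilon})$. Under the Markov chain, the conditional mean of $g^\circ$ on one edge, given a different edge, has norm at most $\max_\alpha\|\Pi_\alpha g^\circ\|\le\|g^\circ-g\|$. The only case of equal edges is the first term with $l=1$, which contributes $g^\circ$. Summing over $l$ gives
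$$\|u-g^\circ\|\le2r\|g^\circ-g\|+O(r^{3/2}MN^{-\epsilon/2})\to0 .$$

*Higher-order terms.* Fixing $j$ units leaves $j$ arcs, the longest of which has at least $r/j$ edges. The conditional mean of $|h|$ is thus at most $4MK^{j-1}$ for $j\le j_0$, and at most $2MK^j$ for all $j$. In particular $E|h|\le4M$. Hence $\zeta_j\le16M^2K^{j-1}$ for $j\le j_0$, and $\zeta_j\le8M^2K^j$ otherwise. It follows that
$$N\sum_{j=2}^r\Big(\frac{r^2}{\lambda N}\Big)^j\zeta_j\le CM^2\Big\{r^4N^{-\epsilon}+N\Big(\frac{r^2}{\lambda N^{\epsilon}}\Big)^{j_0}\Big\}\to0 .$$

Adding $Y^1-m(X^1)$ to $h$ preserves this limit and gives $\|u-(Y-a^*)\|\to0$. Lemma A.1 now yields $V_N\ge Nw\{E(Y-a^*)^2-o(1)\}$. $\square$

**Proof of Theorem 4.** The additive functions form a closed subspace of $L^2(\mu)$, so the density bounds ensure that a minimizer $a^*$ exists. Put $c_i=E\{y_i-a^*(x_i)\}$ and $e_i=y_i-a^*(x_i)-c_i$. The $e_i$ are independent and centered. The difference estimator with fitted values $a^*(x_i)+c_i$ therefore has anticipated variance $W$.

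For the lower bound we may assume $N\ge\max(2,2\Lambda/\lambda^2)$, by enlarging $C$. Let $f^{(i)}$ be the density of $x_i$, and put
$$u_i=w_ie_i,\qquad g_i=E(u_i\mid x_i),\qquad\varphi_i=g_if^{(i)} .$$
Each $\varphi_i$ has $\mu$-mean zero. By the optimality of $a^*$, their average $\bar\varphi$ is orthogonal in $L^2(\mu)$ to all additive functions.

Define
$$(\mathcal K\psi)(x,x')=2^{-d}\sum_{B\subseteq[d]}\psi(x_B,x'_{[d]\setminus B}),\qquad(\mathcal T\psi)(x)=\int(\mathcal K\psi)(x,x')\,d\mu(x').$$
The operator $\mathcal T$ multiplies an ANOVA component of order $k$ by $2^{-k}$. Consider the equations
$$(I-\mathcal T)\psi_i-\frac1{N-1}\sum_{j\ne i}\mathcal T\psi_j=\varphi_i,\qquad i\in U .$$
They split into
$$(I-2\mathcal T)\bar\psi=\bar\varphi,\qquad\Big(I-\mathcal T+\frac{\mathcal T}{N-1}\Big)(\psi_i-\bar\psi)=\varphi_i-\bar\varphi .$$
Only orders $k\ge2$ occur in $\bar\varphi$, and only orders $k\ge1$ occur in $\varphi_i-\bar\varphi$. On these orders both operators are at least $I/2$. So there is a centered solution with $\sum_i\|\psi_i\|_\mu^2\le4\sum_i\|\varphi_i\|_\mu^2\le CW$.

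For $i\ne j$ put
$$h_{ij}=\frac{\psi_i(x_i)-(\mathcal K\psi_i)(x_i,x_j)}{(N-1)f^{(i)}(x_i)f^{(j)}(x_j)},\qquad k_{ij}=E(h_{ij}+h_{ji}\mid x_i).$$
Exchanging coordinates shows that $h_{ij}$ has conditional mean zero given the registers of units $i$ and $j$. By construction, $\sum_{j\ne i}k_{ij}=g_i$ and $\sum_{i\ne j}\|h_{ij}\|^2\le CW/N$.

Let $\xi_i=(1-I_i)/(1-\pi_i)$ and $c_{ij}=1/E_p(\xi_i\xi_j)=1+O(1/N)$. Set
$$R=\sum_i\xi_i(u_i-g_i)+\sum_{i\ne j}c_{ij}\xi_i\xi_jh_{ij},\qquad\bar R=E_pR .$$
As in Lemma A.1, $E(\hat tR)=0$ and $E(t_yR)=W$. With the degenerate terms $r_{ij}=h_{ij}+h_{ji}-k_{ij}-k_{ji}$,
$$R-\bar R=\sum_i(\xi_i-1)u_i+\sum_i\xi_i\sum_{j\ne i}(c_{ij}\xi_j-1)k_{ij}+\sum_{i<j}(c_{ij}\xi_i\xi_j-1)r_{ij}.$$

The first sum has second moment $W$. By orthogonality, the third has second moment at most $CW/N$. In the second, terms with different $i$ are orthogonal and $\xi_i\le1/\lambda$. The second moment matrix of $(c_{ij}\xi_j-1)_{j\ne i}$ has bounded diagonal and off-diagonal entries $O(1/N)$, so its operator norm is bounded. The second sum therefore also has second moment at most $CW/N$.

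Finally, $\bar R=\sum_iu_i+\sum_{i<j}r_{ij}$ gives $\|\bar R\|^2\le CW$. The theorem follows by applying the Cauchy–Schwarz inequality to
$$W=-E\{(\hat t-t_y)(R-\bar R)\}-E(b\bar R).\qquad\square$$

**Proof of Theorem 5.** Define null kernels by $E(h\mid T_r)=0$. Since $T_N$ is a function of the summary of any $r$ units and the values of the others, Lemma A.1 holds with the same proof.

The functions $u$ arising from null kernels in $X^1,\dots,X^r$, over all $r$, form a linear space. A function $a$ is orthogonal to this space exactly when $E\{h\sum_la(X^l)\}=0$ for every such kernel. This means that $\sum_{l\le r}a(X^l)$ is almost surely a function of $T_r$ for every $r$. The space is therefore dense in $\mathcal H^\perp$.

Put $w_0=w/Ew$, and let $a^*$ minimize $E[w_0(Y-a)^2]$ over $\mathcal H$. Then $w_0(m-a^*)\in\mathcal H^\perp$. After adding $w_0(X^1)\{Y^1-m(X^1)\}$, we can thus choose a kernel, independent of $N$, whose $u$ is arbitrarily close to $w_0(Y-a^*)$. If the minimum is positive, Lemma A.1 gives
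$$\liminf_{N\to\infty}\frac{V_N}{N\,Ew}\ge\frac{\{E(Yu)\}^2}{E(u^2/w_0)},$$
and the right side approaches $E[w_0(Y-a^*)^2]$. If the minimum is zero, the lower bound is trivial. The difference estimator based on $a^*$ gives the matching upper bound.

For the last assertion, center $\phi$ and let $\Sigma$ be its covariance matrix. Affine functions of $\phi$ clearly lie in $\mathcal H$. Conversely, let $a\in\mathcal H$ be centered, and let $g$ be bounded with $Eg=0$ and $E(g\phi)=0$. Write $P$ for the law of $X$, and put $P_k=(1+k^{-1/2}g)P$ for large $k$.

Prokhorov's theorem (see [3]) states that normalized sums of i.i.d. vectors with a density and finite covariance converge to the normal law in total variation. So $k^{-1/2}T_k\to N(0,\Sigma)$ in total variation under $P$.

The same holds under $P_k$. To see this, write $P_k$ as the equal mixture of $P$ and $(1+2k^{-1/2}g)P$, and condition on the mixture labels. The contribution of the first component converges to $N(0,\Sigma/2)$ in total variation. That of the second converges weakly to $N(0,\Sigma/2)$, by Lindeberg's theorem. Convolution with a fixed nondegenerate normal law turns weak convergence into convergence in total variation.

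The statistic $k^{-1/2}\sum_{i\le k}a(x_i)$ is a function of $T_k$ under both laws, so its two limits coincide. By Lindeberg's theorem they are $N(0,Ea^2)$ and $N(E(ag),Ea^2)$. Hence $E(ag)=0$. The bounded functions $g$ used here are dense in the orthogonal complement of the finite-dimensional span of $1$ and the coordinates of $\phi$. Thus $a$ lies in that span. $\square$

## References

[1] Z. An, M. Dagdoug, D. Haziza, Y. Tillé, Agnostic model-assisted estimation with machine learning for survey data, arXiv:2609.10904 (2026).

[2] Z. Bai, T. Hsing, The broken sample problem, Probab. Theory Related Fields 131 (2005).

[3] V. Bally, L. Caramellino, Asymptotic development for the CLT in total variation distance, Bernoulli 22 (2016).

[4] P.J. Bickel, Y. Ritov, J.A. Wellner, Efficient estimation of linear functionals of a probability measure P with known marginal distributions, Ann. Statist. 19 (1991).

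[5] F.J. Breidt, J.D. Opsomer, Local polynomial regression estimators in survey sampling, Ann. Statist. 28 (2000).

[6] R.L. Chambers, A.H. Dorfman, S. Wang, Limited information likelihood analysis of survey data, J. R. Stat. Soc. B 60 (1998).

[7] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, T. Liu, Info-clustering: a mathematical theory for data clustering, IEEE Trans. Mol. Biol. Multi-Scale Commun. 2 (2016).

[8] H. Chiba, K. Morikawa, Semiparametric efficient inference under non-informative complex survey designs, arXiv:2609.17288 (2026).

[9] J.B. Copas, F.J. Hilton, Record linkage: statistical models for matching computer records, J. R. Stat. Soc. A 153 (1990).

[10] O.E. Dai, D. Cullina, N. Kiyavash, Gaussian database alignment and Gaussian planted matching, arXiv:2307.02459 (2023).

[11] M.H. DeGroot, P.I. Feder, P.K. Goel, Matchmaking, Ann. Math. Statist. 42 (1971).

[12] W.E. Deming, F.F. Stephan, On a least squares adjustment of a sampled frequency table when the expected marginal totals are known, Ann. Math. Statist. 11 (1940).

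[13] F. Deutsch, Best Approximation in Inner Product Spaces, Springer, 2001.

[14] J.-C. Deville, C.-E. Särndal, Calibration estimators in survey sampling, J. Amer. Statist. Assoc. 87 (1992).

[15] P. Diaconis, B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, Ann. Statist. 26 (1998).

[16] I.P. Fellegi, A.B. Sunter, A theory for record linkage, J. Amer. Statist. Assoc. 64 (1969).

[17] V.P. Godambe, V.M. Joshi, Admissibility and Bayes estimation in sampling finite populations I, Ann. Math. Statist. 36 (1965).

[18] Z. Harchaoui, L. Liu, S. Pal, Asymptotics of entropy-regularized optimal transport via chaos decomposition, arXiv:2011.08963 (2020).

[19] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948).

[20] S. Jiao, Y. Wu, J. Xu, The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions, arXiv:2503.14619 (2025).

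[21] G.E. Montanari, Post-sampling efficient QR-prediction in large-sample surveys, Internat. Statist. Rev. 55 (1987).

[22] L. Sanguiao Sande, L.-C. Zhang, Design-unbiased statistical learning in survey sampling, Sankhyā A 83 (2021).

[23] L. Wang, S. Wang, Nonparametric additive model-assisted estimation for survey data, J. Multivariate Anal. 102 (2011); arXiv:1101.0831.

[24] R. Wang, J. Hu, Shared information governs multi-view planted matching, arXiv:2611.32892 (2026).
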